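\documentclass[11pt,reqno]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{fullpage}
\usepackage[sc]{mathpazo}
\usepackage[numbers,sort&compress,square]{natbib}

\theoremstyle{definition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}

\newcommand{\eq}[1]{\textbf{Eq.~\ref{eq:#1}}}

\title{\textbf{A short proof of two-point enforcement in repeated games with finitely many actions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An ``autocratic'' strategy in a repeated game makes the expected discounted sum of a given function of the actions vanish against every opponent. For two players with finitely many actions, Dimou and McAvoy proved that any such strategy, however long its memory, can be replaced by a two-point reactive learning strategy. The latter moves along a segment of mixed actions, using only its current position and the opponent's last move. We give a short, self-contained proof of their theorem, for every function and every discount factor in $[0,1)$. Following the recursive approach to repeated games, we consider all enforceable values at once. The two ends of this set supply two mixed actions, and interpolating between them gives the strategy. The argument needs no reduction to special strategies or opponents, no potential on the space of histories, and no approximation estimates. We also recover the inequalities that characterize enforceability and the undiscounted version of the theorem.
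\end{abstract}

\section{Introduction}
How much must a player remember in order to control the outcome of a repeated game on her own? The question has its roots in the repeated prisoner's dilemma, where Press and Dyson \cite{press} found that one player can impose a linear relation on the two long-run payoffs, whatever the other does. Their ``zero-determinant'' strategies look back a single round. Later work treated discounting \cite{hilbe,ichinose}, general action spaces (under the name ``autocratic'' strategies) \cite{mcavoyhauert}, and conditions for existence \cite{ueda2022}, mostly within the same memory-one class.

Dimou and McAvoy \cite{dimou} settled the question for strategies of unrestricted memory. Consider a discounted game between two players, $X$ and $Y$, who have finitely many actions and observe each other's moves, and let $\varphi$ be any function of the action pair. If some strategy of $X$ holds the expected discounted sum of $\varphi$ at zero, then so does a two-point reactive learning strategy, at the same discount factor. Such a strategy always plays a mixture of two fixed mixed actions, and it computes each mixture from the previous one and from $Y$'s last move.

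The proof in \cite{dimou}, which is the only one we know of, has several stages. The given strategy is first replaced by one that depends only on $Y$'s past actions, with the help of a lemma on deterministic opponents. A potential is then defined on $Y$'s histories, and two mixed actions are extracted from histories where it is nearly extremal. A chain of $\varepsilon$-estimates shows that these actions satisfy two inequalities, and their signs are checked in three cases. Finally, the inequalities are used to solve for admissible response probabilities, and a general sufficiency result is applied.

Here we prove the theorem from two observations:
\begin{itemize}
\item A strategy that enforces a value must, at a positive discount factor, still enforce some value after the first round. So whatever remains to be delivered after that round lies between the infimum and the supremum of all enforceable values.
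\item This requirement is a system of weak linear inequalities in the value and the opening mixed action. It therefore passes to the two extreme values by compactness, and to all values in between by convexity.
\end{itemize}
The player can thus keep track of a single number, the value she has yet to deliver, and this number never leaves a bounded interval. We retain from \cite{dimou} the form of the strategy, a compactness step, and a telescoping sum. The other stages are not needed.

The ideas behind these observations are not new. Describing a set of payoffs through continuation values in the same set is the self-generation method of Abreu, Pearce, and Stacchetti \cite{aps}. Keeping an opponent indifferent by randomizing between a high and a low continuation value is the mechanism of belief-free equilibria \cite{ev,eho}. Among studies of autocratic strategies, the closest is that of Palasciano \cite{palasciano} on multi-state games. He shows that continuation values at reachable histories do not depend on the opponent's strategy, and he builds strategies from the endpoints of an interval of enforceable values. His construction uses two pure actions per state and covers a restricted (``opponent agnostic'') class of strategies. In other settings, Kangas \cite{kangas} uses changes of behavior at a single history to analyze opponents who can end the game, and Ueda \cite{ueda2026} shows that two-mode feedback on the running total suffices, among pure strategies, in undiscounted games with deterministic transitions. Our contribution is to show that the recursive method, applied to mixed actions, gives the full theorem of \cite{dimou} in about a page.

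Section~\ref{sec:background} contains definitions. Section~\ref{sec:main} gives the proof, which consists of Lemma~\ref{lem:interpolation} and Theorem~\ref{thm:main}, and then treats undiscounted games. In Section~\ref{sec:properties}, we describe the set of enforceable values and recover the enforceability criterion of \cite{dimou}. Section~\ref{sec:examples} works through two examples.

\section{Background and definitions}\label{sec:background}

\subsection{Repeated games and behavioral strategies}
The model is that of \cite{dimou}. The action spaces $S_{X}$ and $S_{Y}$ are finite and non-empty, and $\Delta(S)$ denotes the set of probability distributions on $S$. A history is a finite sequence of action pairs, and $\mathcal{H}$ is the set of all histories, including the null history, $\varnothing$. Strategies are arbitrary maps $\sigma_{X}:\mathcal{H}\rightarrow\Delta(S_{X})$ and $\sigma_{Y}:\mathcal{H}\rightarrow\Delta(S_{Y})$. In round $t=0,1,2,\dots$, given the history $h$ so far, the actions $x_{t}$ and $y_{t}$ are drawn independently from $\sigma_{X}[h]$ and $\sigma_{Y}[h]$.

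\subsection{Autocratic strategies and enforceable values}
Fix a function $\varphi:S_{X}\times S_{Y}\rightarrow\mathbb{R}$, and write $\varphi(\tau,y)\coloneqq\sum_{x}\tau(x)\varphi(x,y)$ for $\tau\in\Delta(S_{X})$. Except in Section~\ref{sec:undiscounted}, we also fix a discount factor $\lambda\in[0,1)$. Let
\begin{align*}
W(\sigma_{X},\sigma_{Y}) \coloneqq \mathbb{E}_{\sigma_{X},\sigma_{Y}}\left[\sum_{t=0}^{\infty}\lambda^{t}\varphi(x_{t},y_{t})\right] .
\end{align*}

\begin{definition}
A strategy $\sigma_{X}$ \emph{enforces} $v\in\mathbb{R}$ if $W(\sigma_{X},\sigma_{Y})=v$ for every $\sigma_{Y}$. It is \emph{$(\varphi,\lambda)$-autocratic} if it enforces $0$. We write $\mathcal{V}$ for the set of values enforced by some strategy of $X$.
\end{definition}

We have dropped the customary normalizing factor $1-\lambda$, which does not affect whether $W$ vanishes. The set $\mathcal{V}$ is bounded, since $|W|\leqslant\|\varphi\|_{\infty}/(1-\lambda)$.

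\subsection{Reactive learning strategies}
\begin{definition}[\cite{mcavoynowak,dimou}]
A \emph{reactive learning strategy} is given by an opening mixed action and a rule $\sigma_{X}^{\ast}:\Delta(S_{X})\times S_{Y}\rightarrow\Delta(S_{X})$. After a round in which $X$ used the mixed action $\tau$ and $Y$ played $y$, it uses $\sigma_{X}^{\ast}[\tau,y]$. The strategy is \emph{two-point} if all of its mixed actions have the form
\begin{align*}
\tau_{p}\coloneqq p\tau^{+}+(1-p)\tau^{-},\qquad p\in[0,1],
\end{align*}
for two fixed mixed actions $\tau^{+},\tau^{-}\in\Delta(S_{X})$.
\end{definition}

As in \cite{dimou}, the case $\tau^{+}=\tau^{-}$ is allowed and gives an unconditional strategy. If $\tau^{+}\neq\tau^{-}$, then $\tau_{p}$ determines $p$. Any initial weight $p_{0}\in[0,1]$ and any map $p^{\ast}:[0,1]\times S_{Y}\rightarrow[0,1]$ then define a two-point reactive learning strategy, which opens with $\tau_{p_{0}}$ and has $\sigma_{X}^{\ast}[\tau_{p},y]=\tau_{p^{\ast}[p,y]}$. The values of $\sigma_{X}^{\ast}$ off the segment are never used.

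\section{Autocratic strategies with one round of memory}\label{sec:main}

\subsection{Enforcing values in discounted games}
If $X$ has to deliver the value $v$ and uses $\tau$ against $y$, then the later rounds must contribute $v-\varphi(\tau,y)$. We ask that this remainder be $\lambda$ times a value in a given interval.

\begin{definition}
Let $m\leqslant M$. A mixed action $\tau$ \emph{supports} $v$ on $[m,M]$ if
\begin{align}\label{eq:support}
\lambda m\leqslant v-\varphi(\tau,y)\leqslant\lambda M\qquad\textrm{for all }y\in S_{Y}.
\end{align}
\end{definition}

These inequalities are linear in $(v,\tau)$, so the pairs that satisfy them form a closed, convex set.

\begin{lemma}\label{lem:interpolation}
Suppose that, on $[m,M]$, $\tau^{-}$ supports $m$ and $\tau^{+}$ supports $M$. Then every $v\in[m,M]$ is enforced by a two-point reactive learning strategy, whose response rule does not depend on $v$.
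\end{lemma}

\begin{proof}
If $\tau^{+}=\tau^{-}$, then \eq{support} gives $(1-\lambda)M\leqslant\varphi(\tau^{+},y)\leqslant(1-\lambda)m$ for all $y$. Hence $m=M=v$, and using $\tau^{+}$ in every round enforces $v$.

Otherwise, let $v_{p}\coloneqq pM+(1-p)m$, which ranges over $[m,M]$ as $p$ ranges over $[0,1]$. By convexity, $\tau_{p}$ supports $v_{p}$. So, for each $p$ and $y$, we can choose $p^{\ast}[p,y]\in[0,1]$ with
\begin{align}\label{eq:update}
v_{p}-\varphi(\tau_{p},y)=\lambda v_{p^{\ast}[p,y]} .
\end{align}
Choose $p_{0}$ with $v_{p_{0}}=v$, and let $X$ use $\tau_{p_{t}}$ in round $t$, where $p_{t+1}=p^{\ast}[p_{t},y_{t}]$. Let $\sigma_{Y}$ be arbitrary. Given the history before round $t$, the action $x_{t}$ has law $\tau_{p_{t}}$ and is independent of $y_{t}$, so
\begin{align}\label{eq:telescope}
\mathbb{E}\left[\varphi(x_{t},y_{t})\right]=\mathbb{E}\left[\varphi(\tau_{p_{t}},y_{t})\right]=\mathbb{E}\left[v_{p_{t}}\right]-\lambda\,\mathbb{E}\left[v_{p_{t+1}}\right] .
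\end{align}
Multiply by $\lambda^{t}$ and sum over $t\geqslant 0$. Since $v_{p_{t}}$ stays in $[m,M]$, the sum telescopes to $v_{p_{0}}=v$.
\end{proof}

We can now prove the main theorem of \cite[Section~3.1]{dimou}.

\begin{theorem}[Dimou and McAvoy]\label{thm:main}
Let $S_{X}$ and $S_{Y}$ be finite, let $\varphi:S_{X}\times S_{Y}\rightarrow\mathbb{R}$, and let $\lambda\in[0,1)$. If $X$ has a $(\varphi,\lambda)$-autocratic strategy, with no restriction on its memory, then she has a $(\varphi,\lambda)$-autocratic two-point reactive learning strategy.
\end{theorem}

\begin{proof}
The bounded set $\mathcal{V}$ is non-empty, since it contains $0$. Let $m\coloneqq\inf\mathcal{V}$ and $M\coloneqq\sup\mathcal{V}$. We claim that if $\sigma_{X}$ enforces a value $v$, then its opening action $\tau\coloneqq\sigma_{X}[\varnothing]$ supports $v$ on $[m,M]$.

Fix $y\in S_{Y}$. For each $x\in S_{X}$, let $\sigma_{X}^{x}[h]\coloneqq\sigma_{X}[(x,y),h]$ be the continuation of $\sigma_{X}$ after the first-round outcome $(x,y)$, and let $\sigma_{Y}^{x}$ be any strategy of $Y$. One option for $Y$ is to open with $y$, observe $x$, and then follow $\sigma_{Y}^{x}$. Therefore,
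\begin{align}\label{eq:firstround}
v-\varphi(\tau,y)=\lambda\sum_{x\in S_{X}}\tau(x)\,W\left(\sigma_{X}^{x},\sigma_{Y}^{x}\right) .
\end{align}
If $\lambda=0$, this is already \eq{support}. If $\lambda>0$, take any $x$ with $\tau(x)>0$, and vary $\sigma_{Y}^{x}$ while keeping $Y$'s other continuations fixed. The left-hand side of \eq{firstround} does not change, so neither does $W(\sigma_{X}^{x},\sigma_{Y}^{x})$. Thus $\sigma_{X}^{x}$ enforces this number, which consequently belongs to $\mathcal{V}$. The sum in \eq{firstround} is then an average of points of $[m,M]$, and the claim follows.

The pairs $(v,\tau)\in[m,M]\times\Delta(S_{X})$ satisfying \eq{support} form a compact set. Its projection to the first coordinate is closed and, by the claim, contains $\mathcal{V}$. Hence it contains $m$ and $M$, which means that some $\tau^{-}$ supports $m$ and some $\tau^{+}$ supports $M$. Now apply Lemma~\ref{lem:interpolation} with $v=0$.
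\end{proof}

\begin{remark}
The original strategy may condition on $X$'s own realized actions. That dependence is averaged out in \eq{firstround}, which is why no separate reduction is required.
\end{remark}

\begin{remark}
When $\lambda>0$ and $m<M$, \eq{update} has the unique solution
\begin{align}\label{eq:explicit}
p^{\ast}[p,y]=\frac{v_{p}-\varphi(\tau_{p},y)-\lambda m}{\lambda(M-m)} ,
\end{align}
and otherwise $p^{\ast}$ can be taken constant. So the response rule is affine in $p$, as it is in \cite{dimou}. For $v=0$, \eq{update} is the ``next-round correction'' condition of that paper with potential $\tau_{p}\mapsto v_{p}$. Its memory-one form is due to McAvoy and Hauert \cite{mcavoyhauert}.
\end{remark}

\subsection{Undiscounted games}\label{sec:undiscounted}
A strategy is \emph{$(\varphi,1)$-autocratic} if $\frac{1}{n}\sum_{t=0}^{n-1}\mathbb{E}[\varphi(x_{t},y_{t})]\rightarrow 0$ against every $\sigma_{Y}$. The same interpolation covers this case, once $\tau^{\pm}$ have been found by the best-reply argument of \cite{dimou}.

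\begin{theorem}[Dimou and McAvoy]\label{thm:undiscounted}
Let $S_{X}$ and $S_{Y}$ be finite. If $X$ has a $(\varphi,1)$-autocratic strategy, then she has a $(\varphi,1)$-autocratic two-point reactive learning strategy.
\end{theorem}

\begin{proof}
Let $\sigma_{X}$ be $(\varphi,1)$-autocratic, and let $Y$ minimize $\varphi(\sigma_{X}[h],\cdot)$ after every history $h$. The expectation of $\varphi$ in each round is then at most $\max_{\tau}\min_{y}\varphi(\tau,y)$, so this number is non-negative. Hence some $\tau^{+}$ has $\varphi(\tau^{+},\cdot)\geqslant 0$. Symmetrically, some $\tau^{-}$ has $\varphi(\tau^{-},\cdot)\leqslant 0$. If the two coincide, $X$ can use this action in every round.

Otherwise, take $M=-m=\|\varphi\|_{\infty}$. Then $(m,\tau^{-})$ and $(M,\tau^{+})$ satisfy \eq{support} with $\lambda=1$. Define $p^{\ast}$ by \eq{update}, and take any $p_{0}$. By \eq{telescope}, whose derivation did not use $\lambda<1$, every partial sum $\sum_{t=0}^{n-1}\mathbb{E}[\varphi(x_{t},y_{t})]$ is at most $M-m$ in absolute value.
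\end{proof}

\section{Properties of enforceable values}\label{sec:properties}
We return to $\lambda\in[0,1)$. Before its last sentence, the proof of Theorem~\ref{thm:main} uses only that $\mathcal{V}$ is non-empty. Applying Lemma~\ref{lem:interpolation} to every $v\in[m,M]$ therefore gives the following.

\begin{corollary}\label{cor:interval}
If $\mathcal{V}$ is non-empty, then it is a compact interval on which both of its endpoints are supported. One pair of mixed actions and one response rule enforce all of its values, with only the opening action depending on the value.
\end{corollary}

The criterion of \cite{dimou} follows by eliminating $m$ and $M$. Given $\tau^{\pm}\in\Delta(S_{X})$, write $a^{\pm}\coloneqq\min_{y}\varphi(\tau^{\pm},y)$ and $b^{\pm}\coloneqq\max_{y}\varphi(\tau^{\pm},y)$.

\begin{proposition}[Dimou and McAvoy]\label{prop:criterion}
For $\lambda\in[0,1)$, a $(\varphi,\lambda)$-autocratic strategy exists if and only if there are $\tau^{\pm}\in\Delta(S_{X})$ with
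\begin{align}\label{eq:criterion}
b^{-}\leqslant 0\leqslant a^{+},\qquad (1-\lambda)b^{+}\leqslant a^{+}-\lambda b^{-},\qquad (1-\lambda)a^{-}\geqslant b^{-}-\lambda a^{+} .
\end{align}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:interpolation} and Corollary~\ref{cor:interval}, such a strategy exists exactly when there are $m\leqslant 0\leqslant M$ and $\tau^{\pm}$ satisfying the hypothesis of Lemma~\ref{lem:interpolation}. Written out, that hypothesis is
\begin{align}\label{eq:four}
(1-\lambda)M\leqslant a^{+},\qquad b^{-}\leqslant(1-\lambda)m,\qquad b^{+}\leqslant M-\lambda m,\qquad a^{-}\geqslant m-\lambda M .
\end{align}
The first two inequalities give $b^{-}\leqslant 0\leqslant a^{+}$. Multiplying the last two by $1-\lambda$ and substituting the first two gives the rest of \eq{criterion}. Conversely, \eq{criterion} gives \eq{four} with $m=b^{-}/(1-\lambda)\leqslant 0$ and $M=a^{+}/(1-\lambda)\geqslant 0$.
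\end{proof}

When $a^{+}>b^{-}$, the last two inequalities of \eq{criterion} rearrange to
\begin{align*}
\lambda\geqslant 1-\frac{a^{+}-b^{-}}{\max\left\{b^{+}-b^{-},\,a^{+}-a^{-}\right\}} .
\end{align*}
This is the bound that is optimized in \cite{dimou} to obtain the minimum discount factor.

\section{Examples}\label{sec:examples}

\subsection{Extortion in the prisoner's dilemma}
Take the standard payoffs $(R,S,T,P)=(3,0,5,1)$, with stage payoff functions $u_{X}$ and $u_{Y}$. To secure twice $Y$'s surplus over mutual defection, $X$ needs an autocratic strategy for $\varphi=2(u_{Y}-1)-(u_{X}-1)$. This function equals $2$, $9$, $-6$, and $0$ at $(C,C)$, $(C,D)$, $(D,C)$, and $(D,D)$, respectively. For $\lambda=4/5$, defection supports $0$ and cooperation supports $10$ on the interval $[0,10]$. By \eq{explicit}, $X$ can open with defection and update her probability of cooperating by
\begin{align*}
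p^{\ast}[p,C]=\frac{p+3}{4},\qquad p^{\ast}[p,D]=\frac{p}{8} .
\end{align*}

\subsection{An endpoint that requires mixing}
Let $\lambda=2/3$, and consider the following function from \cite{dimou}:
\begin{align*}
\varphi=\bordermatrix{%
& L & R \cr
U & 4 & 1 \cr
D & -1 & 0 \cr
} .
\end{align*}
On $[0,3/2]$, the action $D$ supports $0$ and the uniform mixture of $U$ and $D$ supports $3/2$. Every value in this interval is therefore enforceable, using the rule $p^{\ast}[p,L]=1-p$ and $p^{\ast}[p,R]=p$.

No strategy enforces any other value. To see this, write $\mathcal{V}=[m,M]$, and let $q$ be the probability of $U$ in an action that supports $M$. Since $\varphi(\cdot,R)\geqslant 0$, \eq{four} gives $m\geqslant 0$, and then $5q-1\leqslant M\leqslant 3q$. Hence $q\leqslant 1/2$ and $M\leqslant 3/2$. It follows that $\mathcal{V}=[0,3/2]$, and that only the uniform mixture supports the upper endpoint.

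\section{Discussion}
The proof explains why two mixed actions are enough. All that $X$ needs to retain from the past is the value she has yet to deliver. The enforceable values form an interval, an interval has two endpoints, and the one-round condition, \eq{support}, is preserved by mixing. When the interval is not a single point, the value can be read off from her current mixed action, so this bookkeeping is itself a reactive learning strategy.

We used that $Y$ observes $X$'s action when we chose the continuations in \eq{firstround} separately. We used that $X$ observes $Y$'s action in the update rule, \eq{update}. Under imperfect monitoring both steps would have to be revisited, and the methods of \cite{eho} are a natural place to start.

\end{document}
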